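\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ball}{\mathbb{S}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}

\begin{document}

\title{Elementary Bounds on\\ Space-Time-Frequency Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hanlen and Abhayapala bounded the number of signals needed to describe a wave field of bandwidth $2W$, in a ball of radius $R$, over a time $T$. We give a short proof in their model, where frequencies are spaced $1/T$ apart. It uses polynomial interpolation and a count of monomials, and has an explicit uniform error. It gives a bound for all $T$, which is at least as strong as theirs when $T\geq e\pi R/c$. Their argument assumes this condition tacitly, and we show that it cannot be omitted.

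If one counts only the waves that pass a half-energy test, Bessel's inequality gives their bound for all $T$ and for continuous spectra.
\end{abstract}

\section{Introduction}

A multipath field in a bounded region can be described, to a given accuracy, by finitely many parameters. At a single frequency their number grows with the surface area of the region~\cite{JKA,KSAJ}. At a single point it grows with the time-bandwidth product~\cite{Shannon}. Hanlen and Abhayapala~\cite[Theorem~1]{HA} combined the two counts into one explicit bound in radius, bandwidth and time.

Their proof expands plane waves in spherical harmonics and Bessel functions. It truncates the series by the theorem of~\cite{JKA}, and sums the mode counts by sorting them into runs of equal terms. The same expansion underlies the variants in~\cite{HA2} and~\cite{BSA}. Franceschetti~\cite{Fra} obtains asymptotic counts from a form of Landau's eigenvalue theorem, which do not give an inequality at finite parameter values.

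\begin{quote}
\emph{Can the bound, with its constants, be proved directly, without special functions and without quoting a truncation theorem?}
\end{quote}

We answer this question and examine the range in which the bound holds.
\begin{enumerate}
\item Theorem~\ref{thm:main} is the main result. On the frequency grid of~\cite{HA}, it proves a bound for all parameters. This implies the bound of~\cite{HA} when $T\geq e\pi R/c$, a condition which is used but not stated there.
\item Proposition~\ref{prop:short} shows that, on the same grid, the bound of~\cite{HA} is false if $T$ is unrestricted.
\item Theorem~\ref{thm:half} removes both the grid and the condition on $T$, for a coarser count which includes only strongly received waves.
\end{enumerate}
The proof of Theorem~\ref{thm:main} does not use the other two results.

The tools are classical. Chebyshev interpolation is a standard way to approximate oscillatory kernels with low rank~\cite{CDY}, and Chebyshev series are used similarly in~\cite{Barnett}. Theorem~\ref{thm:half} is a trace argument in the manner of Landau~\cite{Landau} and of Miller's sum rule~\cite{Miller}. Proposition~\ref{prop:short} uses the trace quotient known as the effective number of degrees of freedom; see~\cite{GB}.

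As in~\cite{HA}, fields are scalar and are observed throughout the ball. Section~\ref{s:background} recalls the bound and the interpolation formula. Section~\ref{s:dimension} states the results, Section~\ref{s:discuss} compares the proofs, and Section~\ref{s:conclusion} concludes. The appendix gives the proofs.

\section{Background}\label{s:background}

Let $R,T>0$ and $0\leq W\leq F_o$, and let $c$ be the wave speed. The band is $[F_o-W,F_o+W]$. Write
\[
a=\frac{e\pi R}{c},\quad \ball=\{\rr\in\mathbb{R}^3:\|\rr\|\leq R\},\quad \Omega=\ball\times[0,T].
\]
The narrowband count at frequency $f$ is $(\lceil af\rceil+1)^2$, and the time-bandwidth count is $2WT+1$. The theorem of~\cite{HA} bounds the joint dimensionality by
\begin{multline}\label{E:B}
\B=TW\left[\left(\frac{2W^2}{3}+2F_o^2\right)a^2+6aF_o+\frac{13}{3}\right]\\
+\bigl(a(F_o-W)+1\bigr)^2 .
\end{multline}

We need one fact about interpolation~\cite[Ch.~III]{Davis}. For $n\geq1$ and $g\in C^n[-1,1]$, there is a polynomial $p$ of degree less than $n$ with
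\begin{equation}\label{E:interp}
\max_{[-1,1]}|g-p|\leq\frac{\max_{[-1,1]}|g^{(n)}|}{2^{n-1}\,n!}.
\end{equation}
Indeed, let $p$ agree with $g$ at $s_j=\cos\frac{(2j-1)\pi}{2n}$, $1\leq j\leq n$. For real $g$, Rolle's theorem gives the usual remainder
\[
g(s)-p(s)=\frac{g^{(n)}(\xi)}{n!}\prod_{j=1}^n(s-s_j),\qquad \xi\in[-1,1],
\]
and the product equals $2^{1-n}\cos(n\arccos s)$. For complex $g$, apply this to $\operatorname{Re}(e^{\iota\theta}g)$ for every real $\theta$, where $\iota=\sqrt{-1}$.

\section{Dimensionality: $R\times2W\times T$}\label{s:dimension}

The plane wave with frequency $f$ and unit direction vector $\uu$ is
\[
\psi_{f,\uu}(\rr,t)=\exp\bigl[2\pi\iota f\,(t+\uu\cdot\rr/c)\bigr].
\]
The model of~\cite{HA} superposes such waves at the frequencies
\begin{equation}\label{E:grid}
f_i=F_o-W+\frac{i}{T},\qquad 0\leq i\leq M=\lfloor 2WT\rfloor .
\end{equation}
(There $(F_o\pm W)T$ are treated as integers, which we do not need.) A \emph{field} is thus a function
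\begin{equation}\label{E:field}
x(\rr,t)=\sum_{i=0}^M\int\psi_{f_i,\uu}(\rr,t)\,d\beta_i(\uu),
\end{equation}
where each $\beta_i$ is a complex measure on the unit sphere, with total variation $\|\beta_i\|$. For discrete multipath, $\|\beta_i\|$ is the sum of the absolute path amplitudes at frequency $f_i$.

Distinct plane waves are linearly independent on $\Omega$, so any finite count refers to a tolerance. In~\cite{HA} the tolerance is implicit in the truncation. The companion paper states it as $2/e$ for a unit plane wave~\cite[Lemma~2]{HA2}. We require at least this accuracy, and also that the error vanish as the ball grows:
\[
\epsilon(f)=\min\bigl\{2/e,\ (af)^{-1/2}\bigr\},\qquad \epsilon(0)=2/e .
\]

\begin{problem}\label{prob:main}
\emph{Bound the least number $\D_{3D}$ of orthogonal signals on $\Omega$ whose span contains, for every field~\eqref{E:field}, a function $\tilde x$ with}
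\begin{equation}\label{E:error}
\sup_\Omega|x-\tilde x|\leq\sum_{i=0}^M\epsilon(f_i)\,\|\beta_i\| .
\end{equation}
\end{problem}

\medskip
\begin{theorem}[3D dimensionality]\label{thm:main}
For fields on the grid~\eqref{E:grid}, and all $R,T>0$ and $0\leq W\leq F_o$,
\begin{align}
\D_{3D}&\leq\sum_{i=0}^M(af_i+1)^2\label{E:sum}\\
&\leq(2WT+1)\left[(aF_o+1)^2+\frac{a^2W}{3}\Bigl(W+\frac1T\Bigr)\right]\label{E:product}\\
&=\B-W(T-a)\left(2aF_o+\frac73+\frac{a}{3T}\right).\label{E:gap}
\end{align}
In particular, $\D_{3D}\leq\B$ if $T\geq e\pi R/c$, and also if $2WT<1$.
\end{theorem}

\subsection{Asymptotics}

As $R\to0$, the bound~\eqref{E:product} tends to exactly $2WT+1$, whereas $\B$ tends to $13WT/3+1$. As $W\to0$, it tends to $(aF_o+1)^2$. When $WT$ and $aF_o$ both tend to infinity, it is asymptotic to $2WTa^2(F_o^2+W^2/3)$, the asymptote found in~\cite{HA}.

\subsection{Short observation times}

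The proof in~\cite{HA} sorts its sum into runs of $T/a$ terms each, which presupposes $T\geq a$. The restriction is not only a feature of that proof.

\medskip
\begin{proposition}[Failure for short times]\label{prop:short}
\begin{enumerate}
\item If $T<a$ and $2WT$ is a positive integer, the sum in~\eqref{E:sum} exceeds $\B$. Hence so does the mode count $\sum_i(\lceil af_i\rceil+1)^2$ of~\cite{HA}.
\item If $F_o=W=1/(2T)$ and $R/(cT)$ is large enough, then $\D_{3D}>\B$. This remains true if the signals need only approximate each unit plane wave with root-mean-square error $0.4$ on $\Omega$.
\end{enumerate}
\end{proposition}
\medskip

For example, $F_o=W=1/(2T)$ and $a=2T$ give a mode count of $10$, while $\B=7.5$. For $T<a$, Theorem~\ref{thm:main} supplies a valid replacement for $\B$. We do not determine every case with $T<a$ in which some other choice of signals would still meet $\B$.

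\subsection{Continuous spectra}

Instead of describing every field, one may count the orthogonal waves which are strongly received. Let $\sigma$ be the uniform probability measure on the unit sphere. For a square-integrable amplitude $A(f,\uu)$, put
\[
x_A=\int_{F_o-W}^{F_o+W}\!\!\int A(f,\uu)\,\psi_{f,\uu}\,d\sigma\,df ,
\]
and define the received energy $E(A)=|\ball|^{-1}\int_\Omega|x_A|^2$.

As a reference we take the isotropic wave with the same power spectrum, focused on the centre of the ball and received for all time. The $\sigma$-average of $e^{\iota k\uu\cdot\rr}$ is $\sin(k\|\rr\|)/(k\|\rr\|)$. Let $\gamma(f)>0$ be the mean square of this function over $\ball$, with $k=2\pi f/c$. By Parseval's identity the reference energy is
\[
E_0(A)=\int_{F_o-W}^{F_o+W}\!\!\int\gamma(f)\,|A(f,\uu)|^2\,d\sigma\,df .
\]
Call $x_A$ \emph{observable} if $E(A)\geq E_0(A)/2$. For isotropic waves and $R\to0$, this is the familiar requirement that half the energy of a band-limited signal fall in $[0,T]$.

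\medskip
\begin{theorem}[Half-energy count]\label{thm:half}
For all $R,T>0$ and $0\leq W\leq F_o$, a family of non-zero observable waves which is orthogonal for the inner product of $E_0$ has at most $\B$ members. In particular, a linear space of observable waves has dimension at most $\B$.
\end{theorem}
\medskip

This count is coarser than that of Problem~\ref{prob:main}. It gives no uniform approximation, and in a very short window no wave passes the test.

\section{Discussion}\label{s:discuss}

Each feature of the bound in Theorem~\ref{thm:main} has an elementary source. The constant $e\pi R/c$ comes from the denominator $2^{n-1}n!$ in~\eqref{E:interp}. This one remainder term replaces the Jacobi--Anger expansion, the Bessel function estimates and the summation of their tail. Growth with area comes from the relation $\|\uu\|^2=1$, which leaves only $n^2$ monomials of degree less than $n$. The term $W^2/3$ comes from the variance of frequency over the band, so no sorting into runs is needed.

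The proof also gives the exponential decay beyond the threshold. Raising each degree by an integer $\Delta\geq0$ uses at most $\sum_i(af_i+1+\Delta)^2$ signals, and multiplies the error bound~\eqref{E:error} by $e^{-\Delta}$. This is because, in~\eqref{E:tail} below, passing from $n$ to $n+1$ multiplies $2(af/e)^n/n!$ by $af/(e(n+1))<1/e$.

Our signals are polynomials in $\rr$ times sinusoids in $t$. If the error is measured in mean square, the spherical waves of~\cite{HA} may be used instead, with the same count. On each sphere $\|\rr\|=\text{constant}$, our approximation to a plane wave is a combination of spherical harmonics of degree less than $n$. The Jacobi--Anger series truncated to those degrees is the orthogonal projection onto such combinations, so its root-mean-square error is no larger.

\section{Conclusion}\label{s:conclusion}

On the frequency grid of Hanlen and Abhayapala, their bound follows from interpolating one exponential and counting monomials, provided $T\geq e\pi R/c$. For shorter times their bound can fail, while~\eqref{E:product} remains valid. For the half-energy count, their bound holds with no grid and no restriction on $T$.

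\appendix

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]

\emph{1) Interpolate.} Fix a frequency $f\geq0$. Put $n=\lfloor af\rfloor+1$ and $z=2\pi fR/c=2af/e$. By~\eqref{E:interp}, some polynomial $p$ of degree less than $n$ satisfies, for $|s|\leq1$,
\begin{equation}\label{E:tail}
|e^{\iota zs}-p(s)|\leq\frac{2(af/e)^n}{n!}\leq\frac{2(n/e)^n}{n!}\leq\epsilon(f).
\end{equation}
For the last step, $2(n/e)^n/n!$ equals $2/e$ at $n=1$ and is at most $\sqrt{2/(\pi n)}$ by Stirling's inequality, while $n>af$. Taking $s=\uu\cdot\rr/R$ shows that $e^{2\pi\iota ft}p(\uu\cdot\rr/R)$ is within $\epsilon(f)$ of $\psi_{f,\uu}$ on $\Omega$, for every unit vector $\uu$.

\emph{2) Count monomials.} This approximation is a polynomial of degree less than $n$ in $\uu=(u_1,u_2,u_3)$. Substituting $u_3^2=1-u_1^2-u_2^2$ leaves only the monomials $u_1^lu_2^m$ with $l+m<n$ and $u_1^lu_2^mu_3$ with $l+m<n-1$. There are $\binom{n+1}{2}+\binom{n}{2}=n^2$ of these; call them $q_j$. Then
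\[
e^{2\pi\iota ft}p(\uu\cdot\rr/R)=\sum_{j=1}^{n^2}q_j(\uu)\,\varphi_{f,j}(\rr,t),
\]
where the signals $\varphi_{f,j}$ do not depend on $\uu$. Take $f=f_i$, integrate against $\beta_i$, and sum over $i$. The result satisfies~\eqref{E:error} and lies in the span of the $\varphi_{f_i,j}$. Choosing an orthogonal basis of this span gives~\eqref{E:sum}, because $n\leq af+1$.

\emph{3) Sum.} The numbers $af_i+1$ form a positive arithmetic progression with $M+1\leq2WT+1$ terms. Their mean is at most $\mu=aF_o+1$, and their variance is
\[
\frac{a^2}{T^2}\cdot\frac{M(M+2)}{12}\leq\frac{a^2W}{3}\Bigl(W+\frac1T\Bigr).
\]
The mean square is the squared mean plus the variance. This gives~\eqref{E:product}, with equality in that step when $M=2WT$.

To check~\eqref{E:gap}, put $C=2WT(\mu^2+a^2W^2/3)+\mu^2+a^2W^2$. Then~\eqref{E:product} equals $C+a^2W/(3T)$, while
\[
\B=C+2W(T-a)\mu+WT/3 .
\]
Subtracting gives~\eqref{E:gap}. Finally, if $2WT<1$, the sum in~\eqref{E:sum} is just the last term of~\eqref{E:B}.
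\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Proposition~\ref{prop:short}]
When $2WT$ is an integer, the sum in~\eqref{E:sum} equals~\eqref{E:gap}. This proves the first part.

For the second, give $\Omega$ its uniform probability measure. Put $z=2\pi R/(cT)$ and $\psi_\uu=\psi_{1/T,\uu}$. Since $\epsilon(1/T)\leq0.4$ for large $z$, it suffices to consider orthonormal $\varphi_1,\dots,\varphi_D$ whose span is within $L^2$ distance $0.4$ of every $\psi_\uu$. Then $\sum_j|\langle\psi_\uu,\varphi_j\rangle|^2\geq0.84$. The $\sigma$-average of the left side is the inner product, in $L^2(\Omega\times\Omega)$, of
\[
K(y,y')=\int\psi_\uu(y)\overline{\psi_\uu(y')}\,d\sigma
\]
with $\sum_j\varphi_j(y)\overline{\varphi_j(y')}$, which has norm $\sqrt D$. By the Cauchy--Schwarz inequality, $D\geq0.84^2/\|K\|^2$.

Now $|K|=|\sin(z\rho)|/(z\rho)$, where $\rho=\|\rr-\rr'\|/R$. Two unit balls with centres $\rho\leq2$ apart share a fraction $v(\rho)=1-3\rho/4+\rho^3/16$ of their volume, so $\rho$ has density $3\rho^2v(\rho)$. By the Riemann--Lebesgue lemma, as $z\to\infty$,
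\[
z^2\|K\|^2=3\int_0^2\sin^2(z\rho)\,v(\rho)\,d\rho\to\frac98 .
\]
Thus $\liminf D/z^2\geq\frac89(0.84)^2>0.62$, whereas $\B/z^2\to e^2/12<0.62$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:half}]
Take $D$ members of the family, scaled so that $E_0(A_j)=1$. The functions $\sqrt\gamma A_j$ are orthonormal in $L^2(d\sigma\,df)$, and $x_{A_j}(\rr,t)$ is the inner product of $\sqrt\gamma A_j$ with $\overline{\psi_{f,\uu}(\rr,t)}/\sqrt{\gamma}$. Bessel's inequality gives $\sum_j|x_{A_j}(\rr,t)|^2\leq\int df/\gamma(f)$ at every point. Averaging over $\ball$ and integrating over $[0,T]$,
\begin{equation}\label{E:trace}
D\leq2\sum_jE(A_j)\leq T\int_{F_o-W}^{F_o+W}\frac{2\,df}{\gamma(f)} .
\end{equation}
With $z=2af/e$,
\[
\gamma(f)=\frac{3}{z^2}\int_0^1\sin^2(zs)\,ds=\frac{3}{2z^2}\left(1-\frac{\sin2z}{2z}\right).
\]
For $z\leq1$, the inequality $\sin^2y\geq y^2-y^4/3$ gives $\gamma\geq1-z^2/5\geq1/(1+z)$. For $z\geq1$, the last bracket is at least $1-1/(2z)\geq z/(z+1)$, so $1/\gamma\leq2(z^2+z)/3$. In both cases
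\[
\frac{2}{\gamma(f)}\leq\frac43z^2+2z+2\leq a^2f^2+3af+\frac{13}{6}.
\]
Substituting in~\eqref{E:trace} and integrating gives exactly the first line of~\eqref{E:B}.
\end{IEEEproof}

\end{document}
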